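\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde O}
\newcommand{\mix}{\mathrm{mix}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sv}{sv}

\title{Doubly Stochastic Path Following Solves Factorized\\ Bilinear Saddle-Point Problems in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the saddle-point form of regularized empirical risk minimization when the $n\times p$ data matrix is a product of an $n\times d$ and a $d\times p$ matrix. The doubly stochastic coordinate method of Yu, Lin and Yang uses the factorization to make iterations cheap, but its iteration count grows with the square root of the condition number. We show that the factorization removes the polynomial dependence on the condition number altogether. Using the same univariate proximal mappings, our method finds an $\epsilon$-optimal solution in $\tO(((n+p)d+d^{2.5})\log(1/\epsilon))$ arithmetic operations. This is nearly linear in the size of the factors when $n+p\ge d^{1.5}$. No barrier functions are needed. As a consequence, a zero-sum game given by a rank-$d$ factorization can be solved to high accuracy in $\tO((n+p)d+d^{2.5})$ operations.
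\end{abstract}

\section{Introduction}
Our subject is the regularized empirical risk minimization (ERM) problem
\begin{equation}\label{eq:erm}
\min_{x\in\R^p}\Big\{\mathcal P(x)\equiv\frac1n\sum_{i=1}^n\phi_i(A_ix)+\sum_{j=1}^pg_j(x_j)\Big\},
\end{equation}
where $A_i$ is the $i$-th row of $A\in\R^{n\times p}$, together with its saddle-point form
\begin{equation}\label{eq:sp}
\min_{x\in\R^p}\max_{y\in\R^n}\Big\{\sum_{j=1}^pg_j(x_j)+\frac1ny^TAx-\frac1n\sum_{i=1}^n\phi_i^*(y_i)\Big\}.
\end{equation}
Minimizing over $x$ in \eqref{eq:sp} defines the dual objective $\mathcal D(y)$. We work in the factorized setting of Yu, Lin and Yang \cite[Section 4.2]{YLY}.

\begin{assumption}\label{as:1}\leavevmode
\begin{itemize}
\item $A=UV$, where $U\in\R^{n\times d}$ and $V\in\R^{d\times p}$ are given and $d\le\min\{n,p\}$.
\item The functions $g_j$ and $\phi_i$ are closed, proper and convex. Each $g_j$ is $\lambda$-strongly convex and each $\phi_i^*$ is $\gamma$-strongly convex.
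\item The proximal mapping of one $g_j$ or one $\phi_i^*$, with any step size, has unit cost.
\end{itemize}
\end{assumption}

A typical instance in \cite{YLY} combines the smooth hinge loss, the $\ell_2+\ell_1$ regularizer and a matrix $A=XG^TG$ obtained by randomized feature reduction. If the regularizer were quadratic, $x$ could be eliminated, leaving an ERM problem in $d$ variables. For a general regularizer this fails. Both sides carry many non-quadratic terms, and the subspace $\{(x,Ax)\}$ that links them has dimension $p$ and codimension $n$, however small $d$ is. Fast algorithms for ``tall'' problems therefore do not benefit from a small $d$.

We prove the following results.
\begin{itemize}
\item A \emph{doubly stochastic path-following} (DSPF) method solves \eqref{eq:sp} in $\tO(\sqrt d\log(1/\epsilon))$ iterations, both in distance and in objective gap. Each iteration evaluates proximal mappings on a random set of primal and dual coordinates.
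\item It uses $\tO((n+p)\log(1/\epsilon))$ proximal mappings and $\tO(((n+p)d+d^{2.5})\log(1/\epsilon))$ operations. The condition number appears only inside logarithms.
\item The result extends to bounded problems without strong convexity, including zero-sum games. It also turns any low-rank approximation of a data matrix into a preconditioner for the exact problem.
\end{itemize}

\paragraph{Notation} Let $(x^\star,y^\star)$ be the saddle point and $\mathcal E(x,y)=\lambda\|x-x^\star\|^2+\frac\gamma n\|y-y^\star\|^2$. As in \cite{YLY}, $\Lambda_{1,1}$ is the largest squared entry of $A$ and $\Lambda_{p,1}$ is the largest squared row norm. Let $\kappa\ge2$ be a known upper bound on the condition number $\Lambda_{p,1}/(\lambda\gamma)$, for example $2+\|U\|_F^2\|V\|_F^2/(\lambda\gamma)$. For problem \eqref{eq:sp}, $\tO$ hides powers of $\log(np\kappa/\delta)$ and $\log\log(1/\epsilon)$, where $\delta$ is the failure probability.

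Products, quotients and functions of vectors are entrywise, and $W_k$ is the $k$-th row of $W$. For $m\geq0$ we put $\|h\|_m^2=\sum_km_kh_k^2$. We write $X\approx_\varepsilon Y$ if $e^{-\varepsilon}Y\le X\le e^\varepsilon Y$, entrywise for vectors and in the semidefinite order for matrices. We count exact real operations. Elementary functions, the normal distribution function, and Gaussian and Poisson draws have unit cost. Of the matrix multiplication exponent $\omega$ we use only that $\omega<2.5$ \cite{CW}.

\paragraph{Paper Outline} Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:summary} compares it with our bounds. Section~\ref{sec:method} gives the method, its guarantees and its implementation. Section~\ref{sec:ext} contains the extensions and Section~\ref{sec:concl} concludes. The appendix contains the proofs.

\section{Related Work}\label{sec:related}
\emph{First-order methods} for \eqref{eq:sp} include the deterministic method of \cite{CP} and the coordinate method SPDC \cite{ZX}. The DSPDC method \cite{YLY} samples on both sides, and on factorized data an iteration costs $O(d)$. Doubly stochastic schemes were later analyzed for nonlinear couplings \cite{HJA} and without strong convexity \cite{XL}. The complexities of these methods are polynomial in a condition number or in $1/\epsilon$.

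\emph{Interior-point methods} depend on the conditioning only logarithmically. Lee and Sidford \cite{LS} solve a linear program with an $n\times p$ matrix in $\tO(\sqrt p)$ iterations, and van den Brand et al.\ \cite{BLSS,BLL} obtain total time $\tO(np+p^{2.5})$. For ERM with self-concordant barriers, Liu et al.\ \cite{LPTWY}, following \cite{LSZ}, obtain $\tO(np+p^6\sqrt n)$. They point out that the weighted path of \cite{LS} had not been extended to such losses. In all these bounds $p$ is the number of variables, not the rank of $A$.

Two general techniques can exploit the rank. First, \eqref{eq:sp} is equivalent to a convex-concave problem in $2d$ variables, which a \emph{cutting-plane method} \cite{JLSW} solves in $\tO(d)$ passes over the factors. (See \cite{FG} for recent work on saddle problems with one small block.) Second, one can give each group of $d$ instances its own copy of $Vx$ and chain the copies by equality constraints. The resulting program has $O(n+p)$ variables and \emph{treewidth} $O(d)$. Given barriers, the solvers of \cite{DLY,GS} then take $\tO((n+p)d^{(\omega+1)/2})$ operations at best. The same exponent is known for low-rank quadratic programs \cite{GSZ}. This is the best earlier bound we know for \eqref{eq:sp} with logarithmic dependence on $\kappa$.

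Our method borrows several tools. Leverage-score weights, the mixed norm and the potential that controls the weights come from \cite{LS}. Sampled path-following steps come from \cite{CLS}, and regularized weights, sketch-based row sampling and approximate feasibility from \cite{BLSS,BLL}. Our update of $z$ is a coordinatewise form of the recursive estimator in \cite{CO}. Low-rank corrections on several time scales follow the pattern of \cite{CLS,LV}, and we compute them by the power scheme of \cite{HMT}. The path is modeled on the fixed-point equations of Gaussian variational approximation \cite{OA}. The main new ingredient is inequality \eqref{eq:key}, which controls the weights for a nonsymmetric monotone equation with arbitrary univariate terms.

\section{Summary of Results}\label{sec:summary}
In \cite{YLY} the rank $d$ enters the cost of an iteration but not the number of iterations. This suggests two questions.
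\begin{itemize}
\item \emph{Can the rank replace the condition number in the iteration complexity of a doubly stochastic method?}
\item \emph{Is solving a factorized problem much more expensive than reading its factors?}
\end{itemize}
Theorems~\ref{thm:dist} and \ref{thm:gap} answer the first question: $\tO(\sqrt d)$ iterations halve the error. They answer the second when $n+p\ge d^{1.5}$, where the two costs agree up to logarithmic factors.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Algorithm & Access & Iterations & Overall complexity\\\hline
DSPDC \cite{YLY} & proximal & $n+p\sqrt{n\Lambda_{1,1}/(\lambda\gamma)}$ & $nd+pd\sqrt{n\Lambda_{1,1}/(\lambda\gamma)}$\\
Primal-dual \cite{CP} & proximal & $1+\|A\|_2/\sqrt{n\lambda\gamma}$ & $nd+nd\|A\|_2/\sqrt{n\lambda\gamma}$\\
Tall ERM \cite{LPTWY} & barrier & $\sqrt n$ & $np+p^6\sqrt n$\\
Cutting planes \cite{JLSW} & proximal & $d$ & $nd^2$\\
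Small treewidth \cite{GS} & barrier & $\sqrt n$ & $nd^{(\omega+1)/2}$\\\hline
DSPF & proximal & $\sqrt d$ & $nd+d^{2.5}$\\\hline
\end{tabular}
\caption{Solving \eqref{eq:sp} with $A=UV$ and $n\ge p$. Logarithmic factors are omitted.}\label{tab}
\end{table}

Since $d\le n$, our bound in Table~\ref{tab} never exceeds $O(nd^{1.5})$. It is thus at least as good as the treewidth bound even if $\omega=2$. With the current value of $\omega$ and $n\ge d^{1.5}$, it is better by a factor of about $d^{0.69}$. It also equals the best published bound for a linear program with only $d$ variables \cite{BLL}. The hidden logarithmic factors are large, and we make no claim about practical speed.

\section{Doubly Stochastic Path-Following Method}\label{sec:method}
\subsection{Algorithm and Convergence Properties}
Primal and dual variables interact only through $Vx$ and $U^Ty$. Taking these as unknowns reduces \eqref{eq:sp} to equations of the form
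\begin{equation}\label{eq:core}
F(w)\equiv W^T\psi(Ww)+Bw=0,\qquad w\in\R^r,
\end{equation}
where $W\in\R^{N\times r}$ and $\psi(s)=(\psi_k(s_k))_{k\le N}$. In the reduction (Appendix~\ref{app:dist}), $r=2d$, $N=n+p+2d$, $B$ is skew-symmetric, and evaluating $\psi_k$ costs one proximal mapping. The map $F$ is not a gradient.

\begin{assumption}\label{as:2}
$W$ has rank $r$, $B+B^T\succeq0$, and all difference quotients of each $\psi_k$ lie in $[1/K,K]$, where $K\ge2$.
\end{assumption}

Then \eqref{eq:core} has a unique solution $w^\star$, and $\langle w^\star,F(w^\star)\rangle=0$ gives $\|Ww^\star\|\le K\|\psi(0)\|$. If $\psi(0)=0$ there is nothing to do. Otherwise we replace $\psi(s)$ by $\psi(ts)/t$ with $t=\|\psi(0)\|$, so that $\|\psi(0)\|=1$. We then continue each $\psi_k$ with slope one outside $[-K,K]$, which does not move the solution.

Let $C$ be a large absolute integer and let $C_0$ be large in terms of $C$. For an accuracy $\epsilon$ and a failure probability $\delta$, put
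\[
L=\Big\lceil C_0\log\frac{NK}{\epsilon\delta}\Big\rceil,\quad
\alpha=\frac1L,\quad \eta=L^{-C},\quad \Gamma=\eta^{-4},\quad
\vartheta=\frac L{\sqrt\eta},\quad T=\Big\lceil\frac{2L\sqrt r}{\eta^2}\Big\rceil .
\]
In statements about \eqref{eq:core}, $\tO$ hides a fixed power of $L$.

\paragraph{Smoothing} Fix $k$ and drop the index. For $s\in\R$, $v>0$ and $\theta\sim\mathcal N(0,1)$, define
\[
Z=\E\psi(s+v\theta),\qquad D=\E\psi'(s+v\theta),\qquad u=Dv,\qquad
\nu_j=\frac{\E[\theta^j\psi'(s+v\theta)]}{D},
\]
\[
c=\frac{\nu_1}{1+\nu_2},\qquad \beta=1-\frac{\nu_1^2}{1+\nu_2},\qquad \chi=\frac{\nu_2-1}{\nu_2+1}.
\]
We call $uv$ the \emph{temperature}. By Lemma~\ref{lem:smooth}, $s$ and the temperature determine $v$, and hence all these quantities.

The method keeps $w\in\R^r$, $z\in\R^N$, positive weights $m\in\R^N$ and a scalar $\mu>0$. Coordinate $k$ is smoothed at $s_k=W_kw$ with temperature $\mu m_k$. Let
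\[
H=W^T\diag(D)W,\quad H'=W^T\diag(D\beta)W,\quad
\ell_k=D_kW_kH^{-1}W_k^T,\quad \tau=\ell+\frac rN,
\]
and let $\rho=W^Tz+Bw$. The path to be followed as $\mu\to0$ is
\[
\rho=0,\qquad z=Z,\qquad m=\tau .
\]
Apart from the term $r/N$, this says that $F$ has mean zero under $\mathcal N(w,\mu H^{-1})$.

\paragraph{Stored values and sampling} The method stores estimates $\bar Z,\bar D,\bar\beta,\bar c,\bar\tau$ and approximations $M,M'$ of $H,H'$. It sets $\bar u=\sqrt{\mu m\bar D}$ and $\bar v=\sqrt{\mu m/\bar D}$ with the current $\mu$ and $m$. The \emph{local values} $(\bar Z,\bar D,\bar\beta,\bar c)$ are \emph{$\varepsilon$-accurate} if
\[
|\bar Z-Z|\le\varepsilon u,\qquad \bar D\approx_\varepsilon D,\qquad \bar\beta\approx_\varepsilon\beta,\qquad |\bar c-c|\le\varepsilon .
\]
A \emph{draw with intensity} $\pi$ consists of fresh independent counts $n_k\sim\mathrm{Poisson}(\pi_k)$, and $k$ is \emph{drawn} if $n_k>0$. The vector $\Sp(y,\pi)=(y_kn_k/\pi_k)_k$ is a sparse unbiased estimate of $y$. Finally, let
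\[
\|h\|_\mix=\max\{\|h\|_m,\ L^{-3}\|h\|_\infty\}.
\]

\begin{algorithm}[t]
\caption{Doubly Stochastic Path Following (DSPF)}\label{alg}
\textbf{Initialize:} $w=0$, $z=\bar Z=\bar c=0$, $\bar D=\bar\beta=1$, $\mu=e^L$. Compute $M=M'\approx_\eta W^TW$ and all $\bar\tau_k$ as in Section~\ref{sec:impl}. Set $m=\bar\tau$.\\[0.5ex]
\textbf{Repeat $T$ times:}
\begin{enumerate}\itemsep2pt
\item Put $\mathsf g=\sinh(\vartheta\log(m/\bar\tau))$. Choose $h\in\argmin\{\langle\mathsf g,h\rangle:\|h\|_\mix\le\eta\}$ and put $a=h-\eta^2/\sqrt r$.
\item Compute $\Delta w=-(M'+B)^{-1}\big(\rho+W^T\Sp(\bar u\bar ca,\Gamma m)\big)$. Define, without forming them,
\[
\bar\zeta=W\Delta w/\bar v,\qquad \bar\sigma=|a|+|\bar\zeta|,\qquad
\pi=\Gamma\big(|a|+(1+Nm\bar\zeta^2)/\sqrt r\big).
\]
\item Update $z\leftarrow z+\Sp\big(\bar u(\bar\beta\bar\zeta+\bar ca)-4\bar\sigma(z-\bar Z),\ \pi+\Gamma m\big)$.
\item Make a draw with intensity $\pi$. Update $w\leftarrow w+\Delta w$, $m\leftarrow me^h$ and $\mu\leftarrow\mu e^{-\eta^2/\sqrt r}$. Recompute the local values of the drawn coordinates.
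\item Update $M$, $M'$ and $\bar\tau$ as in Section~\ref{sec:impl}.
\end{enumerate}
\textbf{Output:} $w$.
\end{algorithm}

In Algorithm~\ref{alg}, Step 1 steers $m$ toward $\tau$, and Step 2 is a Newton step. Step 3 moves $z$ by the predicted change of $Z$. It also forgets old errors at a rate proportional to the movement of each coordinate.

\begin{theorem}\label{thm:core}
Let Assumption~\ref{as:2} hold and $\epsilon,\delta\in(0,\frac12]$. With probability at least $1-\delta$, Algorithm~\ref{alg} returns $w$ with
\[
\|W(w-w^\star)\|\le\epsilon\|\psi(0)\|
\]
after $\tO(\sqrt r)$ iterations, $\tO(N)$ evaluations of the functions $\psi_k$, and $\tO(Nr+r^{2.5})$ operations.
\end{theorem}

No bound on $\|B\|_2$ or on the conditioning of $W$ is needed. Restarting gives the main result.

\begin{theorem}\label{thm:dist}
Let Assumption~\ref{as:1} hold, let $(x^{(0)},y^{(0)})$ be arbitrary, and let $\epsilon,\delta\in(0,\frac12]$. With probability at least $1-\delta$, $O(\log(1/\epsilon))$ runs of Algorithm~\ref{alg} produce $(x,y)$ with $\mathcal E(x,y)\le\epsilon\,\mathcal E(x^{(0)},y^{(0)})$. They use $\tO(\sqrt d\log(1/\epsilon))$ iterations, $\tO((n+p)\log(1/\epsilon))$ proximal mappings, and
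\[
\tO\Big(\big((n+p)d+d^{2.5}\big)\log\frac1\epsilon\Big)
\]
operations.
\end{theorem}

\begin{theorem}\label{thm:gap}
With the same probability and within the same bounds, one can find $(x,y)$ with $\mathcal P(x)-\mathcal D(y)\le\epsilon\,\mathcal E(x^{(0)},y^{(0)})$.
\end{theorem}

\subsection{Efficient Implementation}\label{sec:impl}
We cannot afford a full product with $W$ in every iteration. The next three lemmas avoid it. ``With high probability'' (w.h.p.) means with conditional failure probability at most $(NT)^{O(1)}e^{-\Omega(L)}$, with absolute implied constants. For large $C_0$, any $(NT)^{O(1)}$ such events hold together with probability at least $1-\delta$.

\begin{lemma}[Local values]\label{lem:eval}
Given $s_k$ and the temperature, $\eta$-accurate local values of coordinate $k$ can be computed with $\tO(1)$ operations and evaluations of $\psi_k$.
\end{lemma}

\begin{lemma}[Implicit draws]\label{lem:draw}
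After $\tO(Nr)$ preprocessing, one can change an entry of $\bar D$ in $\tO(r)$ operations and, given $q\in\R^r$, make a draw with intensity $\bar D(Wq)^2$ in $\tO(r+r\|Wq\|_{\bar D}^2)$ operations. On $(NT)^{O(1)}$ adaptively chosen requests, this procedure can be coupled with exact draws so that w.h.p.\ the two agree and the cost bounds hold.
\end{lemma}

For positive definite matrices let $\dist(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_F$. This is the geodesic distance of the length element $\|X^{-1/2}\,dX\,X^{-1/2}\|_F$ \cite[Theorem 6.1.6]{Bh}.

\begin{lemma}[Matrices]\label{lem:matrix}
Let $H_0,\dots,H_T\succ0$ be adaptively chosen $r\times r$ matrices with $\dist(H_{t-1},H_t)\le\eta^{2/3}$. At time $t$ we receive $X_t$ with $\tO(r)$ rows and $X_t^TX_t\approx_{5\eta}H_t$. In $\tO(r^{2.5})$ operations in total, one can maintain $Q_t$, $M_t=(Q_tQ_t^T)^{-1}$, $(M_t+B)^{-1}$ and orthogonal projections $\Pi_t$ such that $M_0=X_0^TX_0$ and w.h.p.
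\[
M_t\approx_{L^2\eta}H_t,\qquad
\pm(M_t^{-1}-M_{t-1}^{-1})\preceq Q_{t-1}\Pi_tQ_{t-1}^T,\qquad
\sum_t\rank\Pi_t=\tO(r).
\]
\end{lemma}

We run Lemma~\ref{lem:matrix} once for $H$ and once for $H'$. Both runs start from a subsampled randomized Hadamard transform $X_0$ of $W$. It has $\tO(r)$ rows, costs $\tO(Nr)$, and w.h.p.\ satisfies $X_0^TX_0\approx_\eta W^TW$ \cite{Tr1}. Step 5 then has three parts, in which $Q_t$ and $\Pi_t$ refer to the run for $H$.
\begin{enumerate}
\item[(a)] Make a draw with intensity $\Gamma m$. Let $X_t$ have the rows $(n_k\bar D_k/(\Gamma m_k))^{1/2}W_k$ for the drawn $k$, and update $M$. Update $M'$ in the same way with $\bar D\bar\beta$ in place of $\bar D$.
\item[(b)] Put $q_i=Q_{t-1}\Pi_t\theta_i$ with fresh $\theta_1,\dots,\theta_L\sim\mathcal N(0,I_r)$. Make a draw with intensity $\pi'=\Gamma\frac Nr\bar D\sum_i(Wq_i)^2$.
\item[(c)] For each $k$ drawn in (b) or in Step 4, set $\bar\tau_k=\bar D_k\|\Omega Q_t^TW_k^T\|^2+r/N$. Here $\Omega$ is a fresh matrix with $L/\eta^2$ rows and independent $\mathcal N(0,\eta^2/L)$ entries.
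\end{enumerate}
The formula in (c), which is the estimator of \cite{SS}, also initializes $\bar\tau$.

\section{Extensions}\label{sec:ext}
\subsection{Bounded Problems and Zero-Sum Games}
Since $\lambda$ and $\gamma$ occur only in logarithms, strong convexity can be added artificially.

\begin{corollary}\label{cor:game}
Let $A=UV$, $R\geq 2$ and $\epsilon,\delta\in(0,\frac12]$. In each case below, a pair with duality gap at most $\epsilon$ can be found with probability at least $1-\delta$ in
$((n+p)d+d^{2.5})\log^{O(1)}(npR/(\epsilon\delta))$ operations.
\begin{enumerate}
\item[(i)] Problem \eqref{eq:sp}, where $|A_{ij}|\le R$ and the $g_j$ and $\phi_i^*$ are closed proper convex functions with domains in $[-R,R]$, given by their proximal mappings.
\item[(ii)] The game $\min_x\max_yy^TAx$ over two probability simplices, where $|A_{ij}|\le1$.
\end{enumerate}
\end{corollary}

\subsection{Approximately Factorized Data}
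In the applications of \cite{YLY}, $UV$ approximates a raw matrix $X$, and solving \eqref{eq:sp} only approximates the solution for $X$. The next result recovers that solution to any accuracy. The number of passes over $X$ depends on the approximation error rather than on the norm of $X$.

\begin{corollary}\label{cor:raw}
Let Assumption~\ref{as:1} hold and let $\varsigma\ge\|X-UV\|_2/\sqrt{n\lambda\gamma}$ be known. For \eqref{eq:sp} with $X$ in place of $A$, the guarantee $\mathcal E(x,y)\le\epsilon\,\mathcal E(x^{(0)},y^{(0)})$ is reached with probability at least $1-\delta$ in $O((1+\varsigma)\log(1/\epsilon))$ rounds. A round costs $O(1)$ products with $X$ and $X^T$ and $\tO((n+p)d+d^{2.5})$ further operations, where $\tO$ also hides powers of $\log(2+\varsigma)$.
\end{corollary}

\section{Conclusion}\label{sec:concl}
For factorized data, the rank can take the place of the condition number. When $n+p\ge d^{1.5}$, a bilinear saddle-point problem with separable terms on both sides costs no more than reading its factors, up to logarithms. Our analysis is for univariate terms and exact arithmetic. It does not cover the semidefinite blocks that form the second application in \cite{YLY}.

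\appendix
\section{Convergence Analysis}
We write $O^*(t)$ for a quantity of absolute value at most $L^{c_1}t$, where $c_1$ is an absolute constant that does not depend on $C$ or $C_0$. Thus $O^*(\eta^i)\le\eta^j$ for fixed $i>j$ once $C$ is large. In Appendices~\ref{app:lem}--\ref{app:path}, the letters $x$ and $y$ denote auxiliary vectors.

\subsection{Some technical lemmas}\label{app:lem}
\begin{lemma}\label{lem:smooth}
For one coordinate, $s$ and the temperature determine $v$ uniquely and smoothly. For $\zeta,a\in\R$, put $\xi=\beta\zeta+ca$ and $b^0=2c\zeta+\chi a$.
\begin{enumerate}
\item[(a)] $|c|\le\frac12$, $\alpha\le\beta\le1$ and $-1\le\chi\le1-2\alpha$.
\item[(b)] We have
\begin{equation}\label{eq:key}
(b^0+\alpha a)^2\le(1-\alpha)^2a^2+4(1-\alpha)\xi\zeta .
\end{equation}
\item[(c)] Let $\sigma=|\zeta|+|a|\le\frac1{10}$. Increase $s$ by $v\zeta$ and multiply the temperature by $e^a$. Then $\log u$, $\log v$ and $\log D$ change by at most $2\sigma$, and $\log\beta$ and $c$ change by $O^*(\sigma)$. Moreover,
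\[
\Delta Z/u=\xi+O^*(\sigma^2),\qquad \Delta\log D=b^0+O^*(\sigma^2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi$ be the standard normal density. The $\nu_j$ are the moments of the probability law $\nu$ with density $\psi'(s+v\theta)\varphi(\theta)/D\le K^2\varphi(\theta)$. Hence $\E_\nu e^{\theta^2/4}\le\sqrt2K^2$, which gives $\nu_2\le L-1$ and $\nu_4=O(L^2)$. Together with $\nu_1^2\le\nu_2$, this proves (a).

Consider a differential change with $\zeta=ds/v$, $\dot v=d\log v$ and $\dot u=d\log u$. In the integral $u=\int\psi'(t)\varphi((t-s)/v)\,dt$, the argument $\theta=(t-s)/v$ has differential $-(\zeta+\theta\dot v)$. Therefore
\begin{equation}\label{eq:diff}
\begin{gathered}
dZ/u=\zeta+\nu_1\dot v,\qquad \dot u=\E_\nu[\theta(\zeta+\theta\dot v)]=\nu_1\zeta+\nu_2\dot v,\\
d\nu_j=\E_\nu\big[(\theta^{j+1}-\nu_j\theta-j\theta^{j-1})(\zeta+\theta\dot v)\big].
\end{gathered}
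\end{equation}
At fixed $s$, the derivative of $\log(uv)$ with respect to $\log v$ is $1+\nu_2\in[1,L]$. This proves the first claim. With $a=\dot u+\dot v$ we obtain $\dot v=a/(1+\nu_2)-c\zeta$, and then $dZ/u=\xi$ and $d\log D=\dot u-\dot v=b^0$. By Cauchy--Schwarz,
\[
\xi\zeta+\dot u\dot v=\E_\nu(\zeta+\theta\dot v)^2\ge\frac{\dot u^2}{\nu_2}\ge\frac{\alpha}{1-\alpha}\dot u^2 .
\]
Substituting $\dot u=(a+b^0)/2$ and $\dot v=(a-b^0)/2$ gives
\[
(1-\alpha)\big(4\xi\zeta+a^2-(b^0)^2\big)\ge\alpha(a+b^0)^2,
\]
which rearranges to \eqref{eq:key}.

The same formulas bound $|\dot u|$, $|\dot v|$ and $|b^0|$ by $|\zeta|+|a|$. By \eqref{eq:diff} and (a), the differentials of $\log\beta$, $c$ and $\chi$ are $O^*(|\zeta|+|a|)$. Now move $s$ and the log-temperature linearly in unit time. As long as $v$ is at least half its initial value, $\log u$, $\log v$ and $\log D$ move with speed at most $2\sigma\le\frac15$. So this condition holds throughout. The coefficients in $dZ$ and $d\log D$, normalized by the initial $u$ and $v$, vary by $O^*(\sigma)$. Integration proves (c).
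\end{proof}

\begin{lemma}\label{lem:lev}
Regard $H,\ell,\tau$ as functions of a positive vector $D$. Let $\mathcal J$ be the Jacobian of $\log\tau$ with respect to $\log D$. Then $\mathcal J$ and $I-\mathcal J$ are nonexpansive in $\|\cdot\|_\tau$. For $b=d\log D$,
\[
\Big|(\mathcal Jb)_k-\frac{\ell_k}{\tau_k}b_k\Big|\le\|b\|_\ell,\qquad
\|H^{-1/2}\,dH\,H^{-1/2}\|_F\le\|b\|_\ell .
\]
\end{lemma}

\begin{proof}
These facts are standard \cite{LS}. Let $P$ be the orthogonal projection onto the range of $\diag(D)^{1/2}W$, and let $P^{(2)}$ be its entrywise square. Then $P^{(2)}$ is positive semidefinite with row sums $\ell$, so $0\preceq P^{(2)}\preceq\diag(\ell)$. Differentiation gives $\mathcal J=\diag(\tau)^{-1}(\diag(\ell)-P^{(2)})$. This operator is self-adjoint for the $\tau$-weighted inner product and has spectrum in $[0,1]$. Since $P_{kj}^2\le\ell_k\ell_j$, Cauchy--Schwarz gives $|(P^{(2)}b)_k|\le\ell_k\|b\|_\ell$. The squared Frobenius norm in the statement equals $b^TP^{(2)}b$.
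\end{proof}

Define $\|y\|_\circ^2=y^T(\mu H)^{-1}y$. Recall that $u^2=\mu mD$ and $v^2=\mu m/D$. For any $\xi$ and $\Delta w$, with $\zeta=W\Delta w/v$, it follows that
\begin{equation}\label{eq:norms}
\|W^T(u\xi)\|_\circ\le\|\xi\|_m,\qquad
\Delta w^TH\Delta w=\mu\|\zeta\|_m^2,\qquad
m_k\zeta_k^2\le\ell_k\|\zeta\|_m^2 .
\end{equation}
In particular, $|\langle\Delta w,y\rangle|\le\mu\|\zeta\|_m\|y\|_\circ$.

\begin{lemma}\label{lem:conc}
Suppose $\ell\le2m$ and $\pi\ge\Gamma m$.
\begin{enumerate}
\item[(a)] If $\|y/u\|_m\le1$ and $\|y/u\|_\infty\le1$, then w.h.p.\ $\|W^T(\Sp(y,\pi)-y)\|_\circ\le L\eta^2$.
\item[(b)] If $\alpha D/2\le y\le2D$, then w.h.p.\ $W^T\diag(\Sp(y,\pi))W\approx_\eta W^T\diag(y)W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y_k$ be matrices with at most $r$ rows and columns. Suppose that $\|Y_k\|_2\le R_0$, and that $\sum\pi_kY_kY_k^T$ and $\sum\pi_kY_k^TY_k$ have norm at most $V_0$. The matrix Bernstein inequality \cite[Theorem 1.6]{Tr2}, applied to binomial approximations of the counts, gives
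\[
\Pr\Big(\Big\|\sum_k(n_k-\pi_k)Y_k\Big\|_2>t\Big)\le2r\exp\Big(-\frac{t^2/2}{V_0+R_0t/3}\Big).
\]
For (a), take $Y_k=(\mu H)^{-1/2}W_k^Ty_k/\pi_k$. Its norm is $|y_k/u_k|\sqrt{m_k\ell_k}/\pi_k$, so we may take $R_0=V_0=2/\Gamma$. For (b), normalize the terms $y_kW_k^TW_k/\pi_k$ by $W^T\diag(y)W$. The leverage scores for $y$ are at most $4L\ell$, so we may take $R_0=V_0=8L/\Gamma$.
\end{proof}

\subsection{Proofs for the implementation}
\begin{proof}[Proof of Lemma~\ref{lem:eval}]
First fix $v$ and put $\Psi(\theta)=\psi(s+v\theta)$. With $\nu_0=1$,
\[
u\nu_j=\int\theta^j\varphi(\theta)\,d\Psi(\theta)\quad(j=0,1,2),\qquad
Z=\psi(s)+\int\sign(\theta)\Big(\int_{|\theta|}^\infty\varphi\Big)d\Psi(\theta).
\]
Since $0\le d\Psi\le K^2u\,d\theta$, the region $|\theta|>L$ contributes at most $\eta^2u$. Cover $[-L,L]$ by a grid of mesh $\eta^2$ containing $0$. On each cell, $\varphi$ varies by a factor of at most $2$, and each integrand varies by $O^*(\eta^2)\varphi$. Because $\int\varphi\,d\Psi=u$, the Stieltjes sums have error $O^*(\eta^2)u$.

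As $D\in[1/K,K]$, the required $\log v$ lies in a known interval of length $\log K$. Try a grid of mesh $\eta^2$ in this interval, and keep the point whose estimated log-temperature is closest to the target. Its true log-temperature is within $O^*(\eta^2)$ of the target. By Lemma~\ref{lem:smooth}(a,c), the resulting values are $O^*(\eta^2)$-accurate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:draw}]
Take independent vectors $\theta_k\sim\mathcal N(0,I_{L^3}/L^3)$ and a balanced binary tree with leaves $1,\dots,N$. The node with leaf set $S$ stores $Y_S=\sum_{k\in S}\bar D_k^{1/2}\theta_kW_k$. Building and updating the tree have the stated costs.

Put $\pi_k=\bar D_k(W_kq)^2$. If $(\bar D,q)$ is independent of the $\theta_k$, the chi-squared tail bound shows that w.h.p.
\begin{equation}\label{eq:sketch}
\|Y_Sq\|^2\approx_{1/L}\sum_{k\in S}\pi_k\quad\text{for every node }S.
\end{equation}
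Let $\hat\pi$ be the estimate at the root. A trial descends from the root, choosing children in proportion to $\|Y_Sq\|^2$, at cost $\tO(r)$. It reaches leaf $k$ with a probability $p_k$ that is computed on the way. The depth is at most $L/10$, so \eqref{eq:sketch} implies $4\hat\pi p_k\ge\pi_k$. Run $\mathrm{Poisson}(4\hat\pi)$ trials, and accept one that ends at $k$ with probability $\min\{1,\pi_k/(4\hat\pi p_k)\}$. Under \eqref{eq:sketch}, Poisson thinning shows that the accepted counts are exactly a draw with intensity $\pi$. The Poisson tail bound gives the cost.

Now compare with a run that uses exact draws. Conditionally on the $\theta_k$, the two runs can be coupled to agree until \eqref{eq:sketch} first fails. In the exact run all requests are independent of the $\theta_k$, so w.h.p.\ it never fails.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:matrix}]
We use the following consequence of \cite[Theorems 9.2 and 10.5]{HMT}. Let $E$ be a symmetric $r\times r$ matrix with singular values $\sv_1\ge\sv_2\ge\cdots$. Let $\Omega$ be an $r\times2k$ standard Gaussian matrix with $4\le2k\le r$, and let $P$ project orthogonally onto the range of $E^{2q+1}\Omega$. Then
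\[
\E\|(I-P)E\|_2^{2q+1}\le\sqrt{3r}\,\sv_{k+1}(E)^{2q+1}.
\]
For $q=L/\eta$, Markov's inequality gives w.h.p.\ $\|(I-P)E\|_2\le e^\eta\sv_{k+1}(E)$. If $2k>r$ we take $P=I$.

Obtain $Q_0$ from a Cholesky factorization. At time $t\ge1$, let the \emph{level} $j$ be the largest integer such that $17^j$ divides $t$. Compute $P$ as above for
\[
k=k_j=4\cdot17^{2j}/\eta^2,\qquad E=Q_{t-1}^TX_t^TX_tQ_{t-1}-I,
\]
using $E$ only through products. Set
\[
\hat E=E-(I-P)E(I-P),\qquad Q_t=Q_{t-1}(I-\hat E/2),
\]
and let $\Pi_t$ project onto the sum of the ranges of $P$ and $EP$. This space contains the range of $\hat E$ and has dimension at most $4k_j$. By induction $\|E\|_2\le2\eta^{2/3}$. Since
\[
M_t^{-1}-M_{t-1}^{-1}=Q_{t-1}(\hat E^2/4-\hat E)Q_{t-1}^T,
\]
the second assertion holds, and $\rank(M_t-M_{t-1})\le4k_j$.

Let $\varepsilon_t$ be the least number with $M_t\approx_{\varepsilon_t}H_t$, and put $t'=t-17^j$. All times strictly between $t'$ and $t$ have level below $j$, so
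\[
\rank(M_{t-1}-M_{t'})\le\sum_{i<j}17^{j-i}\cdot4k_i\le k_j/4 .
\]
Also $\dist(H_{t'},H_t)\le17^j$, so at most $k_j/4$ eigenvalues of $H_{t'}^{-1}H_t$ lie outside $[e^{-\eta},e^\eta]$. Hence, on a subspace of codimension at most $k_j/2$, the quadratic forms $X_t^TX_t$ and $M_{t-1}$ agree within a factor $e^{\varepsilon_{t'}+6\eta}$. The Courant--Fischer theorem, applied at both ends of the spectrum, gives $\sv_{k_j+1}(E)\le\varepsilon_{t'}+7\eta$. Moreover, in spectral norm,
\[
Q_t^TX_t^TX_tQ_t=I+(I-P)E(I-P)+O(\eta^{4/3}).
\]
Thus $\varepsilon_t\le\varepsilon_{t'}+13\eta$. Passing from $t$ to $t'$ lowers the base-$17$ digit sum by one. Therefore $\varepsilon_t=O(\eta\log T)\le L^2\eta$, which closes the induction.

Put $k'=\min\{r,4k_j\}$. Time $t$ needs $\tO(1)$ products of an $r\times r$ by an $r\times k'$ matrix, together with basis computations and inversions of size $k'$. This includes the Woodbury updates of $M_t$ and $(M_t+B)^{-1}$. With fast linear algebra \cite{CW,IMH}, the cost is $\tO(r^2\sqrt{k'})=\tO(17^jr^2)$. Also $\rank\Pi_t\le\sqrt{4rk_j}=\tO(17^j\sqrt r)$. Level $j$ occurs at most $T/17^j$ times and $T=\tO(\sqrt r)$. Summing over the levels proves the remaining assertions.
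\end{proof}

\subsection{Following the path}\label{app:path}
By Lemma~\ref{lem:draw} we may assume that all draws are exact. Put $\mathsf e=\log(m/\tau)$ and $\Phi(\mathsf e)=\sum_k\cosh(\vartheta\mathsf e_k)$.

\begin{proposition}\label{prop}
W.h.p., the following hold initially and after every iteration.
\begin{enumerate}
\item[(I1)] $\Phi(\mathsf e)\le16N^2$.
\item[(I2)] $\|\rho\|_\circ\le\eta^{3/2}$.
\item[(I3)] $|z-Z|\le\eta^{3/4}u$.
\item[(I4)] The local values are $2\eta$-accurate, $M\approx_{L^2\eta}H$, $M'\approx_{L^2\eta}H'$ and $\bar\tau\approx_{2L^2\eta}\tau$.
\end{enumerate}
\end{proposition}

Note that (I1) implies $m\approx_{\sqrt\eta}\tau$. Since $\sum_k\ell_k=r$, this gives
\begin{equation}\label{eq:m}
\ell\le2m,\qquad m\ge\frac r{2N},\qquad \sum_km_k\le3r .
\end{equation}

\begin{proof}
\emph{Initialization.} After the preprocessing, $|\psi_k(s)-s|\le2K^2$ for all $s$, and $\psi_k'=1$ outside $[-K,K]$. Since $m\ge1/N$ and $\mu=e^L$, we have $u,v\ge e^{L/3}$. At $s=0$ we get $|Z|\le2K^2$ and $|D-1|,|D\nu_1|\le K^2/v$. The initial local values are therefore $\eta^2$-accurate, and $H,H'\approx_\eta W^TW$. Hence (I3) holds and, w.h.p., so does (I4). Also $\rho=0$, and $m=\bar\tau$ gives $\Phi(\mathsf e)\le2N$.

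Now assume (I1)--(I4) at the start of an iteration. A superscript $+$ marks values at its end. The temperature of coordinate $k$ is multiplied by $e^{a_k}$, and $\|a-h\|_\mix\le2\eta^2$. Put
\[
\zeta=W\Delta w/v,\qquad \xi=\beta\zeta+ca,\qquad \sigma=|\zeta|+|a| .
\]

\emph{The Newton step.} By (I4), \eqref{eq:norms} and Lemma~\ref{lem:conc}(a), w.h.p.
\[
\|(M'+B)\Delta w+\rho+W^T(uca)\|_\circ=O^*(\eta^2).
\]
Pair this vector with $\Delta w$, and use $\Delta w^TB\Delta w\ge0$ and $M'\succeq\alpha H/2$. By \eqref{eq:norms} and \eqref{eq:m},
\begin{equation}\label{eq:step}
\|\zeta\|_m=O(L\eta),\qquad \|\zeta\|_\infty=O(L\eta),\qquad \|\sigma\|_m+\|\sigma\|_\infty=O^*(\eta).
\end{equation}
Next, $\pm(M'-H')\preceq2L^2\eta H$ and $H'\Delta w=W^T(u\beta\zeta)$. Therefore
\begin{equation}\label{eq:newton}
\|\rho+W^T(u\xi)+B\Delta w\|_\circ=O^*(\eta^2).
\end{equation}
Pairing with $\Delta w$ once more and using (I2), we obtain
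\begin{equation}\label{eq:mono}
\sum_km_k\xi_k\zeta_k\le O^*(\eta^{5/2}).
\end{equation}

\emph{Proof of (I1).} Let $b=\log(D^+/D)$. Sum \eqref{eq:key} with weights $m_k$, and use \eqref{eq:mono}, \eqref{eq:step} and Lemma~\ref{lem:smooth}(c). This yields
\begin{equation}\label{eq:b}
\|b+\alpha h\|_m\le(1-\alpha)\eta+O^*(\eta^{3/2}),\qquad \|b-\chi h\|_\infty=O(L\eta).
\end{equation}
For $t\in[0,1]$, let $\mathcal J_t$ be the Jacobian of Lemma~\ref{lem:lev} at $De^{tb}$. Then
\[
\Delta\mathsf e=(1+\alpha)h-\int_0^1y_t\,dt,\qquad
y_t=\mathcal J_tb+\alpha h=\mathcal J_t(b+\alpha h)+\alpha(I-\mathcal J_t)h .
\]
Along this segment $\tau\approx_{2\sqrt\eta}m$. The second expression for $y_t$, Lemma~\ref{lem:lev} and \eqref{eq:b} thus give $\|y_t\|_m\le\eta+O^*(\eta^{3/2})$. By the first expression, the $k$-th entry of $y_t$ is $(\iota\chi_k+\alpha)h_k+O(L\eta)$ for some $\iota\in[0,1]$. Lemma~\ref{lem:smooth}(a) gives $|\iota\chi_k+\alpha|\le1-\alpha$, so
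\[
\|y_t\|_\infty\le(1-\alpha)L^3\eta+O(L\eta)\le L^3\eta .
\]
Hence $\|y_t\|_\mix\le(1+\alpha/2)\eta$. Let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_\mix$. Since $\langle\mathsf g,h\rangle=-\eta\|\mathsf g\|_*$,
\[
\langle\mathsf g,\Delta\mathsf e\rangle\le-\tfrac12\alpha\eta\|\mathsf g\|_*,\qquad \|\Delta\mathsf e\|_\mix\le3\eta .
\]
Every point $\mathsf e'$ between $\mathsf e$ and $\mathsf e^+$ is within $O^*(\eta)$ of $\log(m/\bar\tau)$ in each coordinate. So $|\sinh(\vartheta\mathsf e')-\mathsf g|\le O^*(\sqrt\eta)(|\mathsf g|+1)$. The all-ones vector has dual norm at most $L^3N$. By the mean value theorem,
\[
\Phi(\mathsf e^+)-\Phi(\mathsf e)\le\vartheta\eta\Big(-\frac\alpha2\|\mathsf g\|_*+O^*(\sqrt\eta)\big(\|\mathsf g\|_*+N\big)\Big).
\]
If $\Phi(\mathsf e)\ge8N^2$, then $\|\mathsf g\|_*\ge\|\mathsf g\|_1/\sqrt{3r}\ge(\Phi(\mathsf e)/2-N)/\sqrt{3r}\ge N$, so $\Phi$ decreases. Otherwise $\Phi(\mathsf e^+)\le2\Phi(\mathsf e)\le16N^2$, because $\vartheta\|\Delta\mathsf e\|_\infty=O^*(\sqrt\eta)$.

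\emph{Proof of (I2).} Let $x=(z-Z)/u$, and let $y$ be the vector sampled in Step 3. By (I3) and (I4),
\begin{equation}\label{eq:y}
y/u=\xi-4\sigma x+O(\eta\sigma)\quad\text{entrywise}.
\end{equation}
We have $\rho^+=\rho+W^T\Sp(y,\pi+\Gamma m)+B\Delta w$ and $\|\sigma x\|_m=O^*(\eta^{7/4})$. So \eqref{eq:newton}, \eqref{eq:norms} and Lemma~\ref{lem:conc}(a) give w.h.p.\ $\|\rho^+\|_\circ=O^*(\eta^{7/4})$. The norm $\|\cdot\|_\circ$ changes by a factor $1+O^*(\eta)$ during the iteration, and (I2) follows.

\emph{Proof of (I3).} By \eqref{eq:m}, $(1+Nm\bar\zeta^2)/\sqrt r\ge|\bar\zeta|$, so
\begin{equation}\label{eq:pi}
\pi\ge\Gamma\bar\sigma\ge\Gamma\sigma/2 .
\end{equation}
Fix a coordinate, drop its index, and condition on everything before Step 3. Since $u/u^+\le e^{2\sigma}$, equation \eqref{eq:y} and Lemma~\ref{lem:smooth}(c) give
\[
|\E x^+|\le e^{2\sigma}\big((1-4\sigma)|x|+O^*(\eta\sigma)\big)\le(1-\sigma)|x|+\sigma\,O^*(\eta).
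\]
The fluctuation $x^+-\E x^+$ is $\varsigma/\hat\pi$ times a centered Poisson variable of mean $\hat\pi$. Here $\hat\pi=\pi+\Gamma m$, and $\varsigma=y/u^+$ satisfies $|\varsigma|\le2\sigma$. Put $t=\eta^{-4/5}$. By \eqref{eq:pi}, $|t\varsigma/\hat\pi|\le1$ and
\[
\E e^{\pm t(x^+-\E x^+)}\le e^{t^2\varsigma^2/\hat\pi}\le e^{8t^2\sigma/\Gamma}\le1+\sigma/2 .
\]
Convexity of $\cosh$ now gives
\[
\E\cosh(tx^+)\le(1+\sigma/2)\big((1-\sigma)\cosh(tx)+2\sigma\big)\le\cosh(tx)+1 .
\]
Freeze $x$ once an invariant has failed or the estimate for Step 2 has failed. This decision is made before the draw in Step 3, so the frozen process satisfies $\E\cosh(tx)\le T+2$ at all times. Consequently, the probability that (I3) fails at a given coordinate and time, with no earlier failure, is at most $2(T+2)\exp(-\eta^{-1/20})$. Thus (I3) holds w.h.p.

\emph{Proof of (I4).} Consider a coordinate $k$ and a sequence of draws with adaptively chosen intensities. From any fixed starting time,
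\[
\mathbf 1\{k\text{ has not been drawn}\}\cdot\exp(\text{total intensity of }k\text{ so far})
\]
is a nonnegative martingale with mean one. So w.h.p.\ no coordinate ever accumulates intensity more than $L$ without being drawn.

Apply this to the draws in Step 4. By \eqref{eq:pi}, the sum of $\sigma_k$ since the last recomputation is at most $2L/\Gamma$. By Lemmas~\ref{lem:eval} and \ref{lem:smooth}(c), the local values remain $2\eta$-accurate.

Lemma~\ref{lem:conc}(b), with (I1) at the new point, shows that both matrices $X_t$ have the accuracy required in Lemma~\ref{lem:matrix}. They have $\tO(r)$ rows w.h.p. The logarithms of $D$ and $D\beta$ change by $O^*(\sigma)$, and the leverage scores for $D\beta$ are at most $L\ell$. By Lemma~\ref{lem:lev} and \eqref{eq:step}, $H$ and $H'$ move a distance $O^*(\eta)\le\eta^{2/3}$. Lemma~\ref{lem:matrix} therefore gives the claims for $M$ and $M'$.

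Finally, put $\tilde\tau_k=D_kW_kM^{-1}W_k^T+r/N$, so that $\tilde\tau\approx_{L^2\eta}\tau$. A recomputed $\bar\tau_k$ satisfies $\bar\tau_k\approx_{3\eta}\tilde\tau_k$ w.h.p. Also $\sum_i(W_kq_i)^2\ge\|\Pi_tQ_{t-1}^TW_k^T\|^2$ w.h.p., since the left side is the right side times a chi-squared variable with $L$ degrees of freedom. As $\tilde\tau_k\ge r/N$, Lemma~\ref{lem:matrix} gives
\[
|\Delta\log\tilde\tau_k|\le2\sigma_k+\frac NrD_k^+\|\Pi_tQ_{t-1}^TW_k^T\|^2\le\frac{4(\pi_k+\pi_k')}\Gamma .
\]
Apply the martingale argument to the draws of Steps 4 and 5(b) together. It shows that $\log\tilde\tau_k$ moves by at most $4L/\Gamma$ while $\bar\tau_k$ is not recomputed. Hence $\bar\tau\approx_{4\eta}\tilde\tau$, which completes (I4).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Let $s=Ww$ and $s^\star=Ww^\star$. We have $F(w)=\rho+W^T(\psi(s)-z)$. By (I3), $|\psi(s)-z|\le Kv+u\le2Kv$, and by \eqref{eq:m}, $\|v\|^2\le3rK\mu$. Monotonicity gives
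\[
\frac{\|s-s^\star\|^2}K\le\langle w-w^\star,F(w)\rangle\le\|s-s^\star\|\big(\sqrt{K\mu}\,\|\rho\|_\circ+2K\|v\|\big).
\]
At the end $\mu\le e^{-L}$, so $\|s-s^\star\|\le5K^{2.5}\sqrt{r\mu}\le\epsilon$.

We now count operations. Step 1 is solved by $h_k=-\sign(\mathsf g_k)\min\{L^3\eta,t|\mathsf g_k|/m_k\}$, with the largest $t\in(0,\infty]$ for which $\|h\|_m\le\eta$. Sorting finds it in $\tO(N)$ operations. The other work on explicit vectors of length $N$ has the same cost per iteration.

By \eqref{eq:m}, $\|a\|_1\le\|a\|_mN\sqrt{2/r}$. Together with \eqref{eq:step}, this gives $\sum_k\pi_k=\tO(N/\sqrt r)$. So Step 4 draws $\tO(N)$ coordinates over the whole run, w.h.p. By Lemma~\ref{lem:eval}, this bounds the number of evaluations. In Step 5(b), $\|Wq_i\|_{\bar D}^2=O(\|\Pi_t\theta_i\|^2)$, which is $\tO(\rank\Pi_t)$ w.h.p. So the intensities $\pi'$ also total $\tO(N)$.

Each intensity is an explicit vector plus at most $L$ terms of the kind in Lemma~\ref{lem:draw}, and draws can be superposed. The terms $\Gamma m$ contribute $\tO(r)$ coordinates per iteration. A drawn coordinate costs $\tO(r)$, which includes computing $W_kw$ and $W_k\Delta w$ and updating $W^Tz$. The remaining products cost $\tO(r^2)$ per iteration. With Lemma~\ref{lem:matrix}, the total is
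\[
\tO\big(TN+(N+Tr)r+Tr^2+r^{2.5}\big)=\tO(Nr+r^{2.5}).\qedhere
\]
\end{proof}

\subsection{Convergence in distance to the saddle point}\label{app:dist}
\begin{proof}[Proof of Theorem~\ref{thm:dist}]
Use the variable $z=(\sqrt\lambda\,x,\sqrt{\gamma/n}\,y)$, so that $\mathcal E=\|z-z^\star\|^2$. The saddle point solves $0\in\partial f(z)+Sz$, where $f=\sum_kf_k(z_k)$ is $1$-strongly convex and
\[
S=\frac1{\sqrt{n\lambda\gamma}}\begin{pmatrix}0&A^T\\-A&0\end{pmatrix}=W_0JW_0^T,\quad
W_0=\frac1{(n\lambda\gamma)^{1/4}}\begin{pmatrix}V^T&0\\0&U\end{pmatrix},\quad
J=\begin{pmatrix}0&I_d\\-I_d&0\end{pmatrix}.
\]
Note that $\|S\|_2\le\sqrt\kappa$. It suffices to show that one run halves the distance to $z^\star$, and then to divide $\delta$ among the runs. We translate the current point to the origin. This adds a linear term to $f$, computed in $O((n+p)d)$ operations. Let $R=\|z^\star\|$.

Put $\varrho=1/(100\kappa)$ and
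\[
\psi_k^0(s)=\argmin_t\Big\{f_k(t)+\frac\varrho2t^2-st\Big\},\qquad \psi_k(s)=\psi_k^0(s)+\varrho s .
\]
The function $\psi_k^0$ costs one proximal mapping, and it is nondecreasing and $1$-Lipschitz. Form $W$ by appending the rows $\iota I_{2d}$ to $W_0$, where $\iota^2=\varrho/(1+\|W_0\|_F^2)$. Use the identity function on the new rows and take $B=-J$. Assumption~\ref{as:2} holds with $K=100\kappa$. Since $\psi^0(\varrho z^\star-Sz^\star)=z^\star$, we have $\|\psi(0)\|\le3\sqrt\kappa R$.

Let $w^\star$ solve \eqref{eq:core}, and put $\hat s=W_0w^\star$ and $\hat z=\psi^0(\hat s)$. Then
\[
\hat s=-S'(\hat z+\varrho\hat s),\qquad S'=W_0(\iota^2I-J)^{-1}W_0^T .
\]
From $\|(\iota^2I-J)^{-1}-J\|_2\le\iota^2$ we get $\|S'-S\|_2\le\varrho$. Hence $\|S'\|_2\le2\sqrt\kappa$ and $\|\hat s\|\le4\sqrt\kappa\|\hat z\|$. Because $\hat s-\varrho\hat z\in\partial f(\hat z)$, the set $\partial f(\hat z)+S\hat z$ contains
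\[
(S-S')\hat z-\varrho S'\hat s-\varrho\hat z,
\]
whose norm is at most $10\varrho\kappa\|\hat z\|=\|\hat z\|/10$. Strong monotonicity gives $\|\hat z-z^\star\|\le\|\hat z\|/10$, and so $\|\hat z-z^\star\|\le R/9$.

Run Algorithm~\ref{alg} with accuracy $1/(12\sqrt\kappa)$ and return $\psi^0(W_0w)$. By Theorem~\ref{thm:core}, this point is within $R/4$ of $\hat z$, and hence within $R/2$ of $z^\star$. The costs follow from $N=n+p+2d$ and $r=2d$.
\end{proof}

\subsection{Convergence of the objective gap and extensions}
\begin{proof}[Proof of Theorem~\ref{thm:gap}]
In the scaled variable, $\mathcal P(x)-\mathcal D(y)=f(z)+f^*(-Sz)$. Given $z$, let $z'=\mathrm{prox}_f(z-Sz)$ and $q=(I-S)(z-z')$. Then $q-Sz'\in\partial f(z')$. Since $f^*$ is $1$-smooth and $\langle z',Sz'\rangle=0$, the gap at $z'$ is at most $\|q\|^2/2$. Also $\|z'-z^\star\|\le(1+\sqrt\kappa)\|z-z^\star\|$, so $\|q\|\le6\kappa\|z-z^\star\|$. Apply Theorem~\ref{thm:dist} with $\epsilon/(18\kappa^2)$ in place of $\epsilon$, and return $z'$.
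\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:game}]
(i) Put $\lambda=\epsilon/((n+p)R^2)$ and $\gamma=n\lambda$. Add $\lambda t^2/2$ to each $g_j(t)$ and $\gamma t^2/2$ to each $\phi_i^*(t)$. The new proximal mappings are rescaled old ones. The original gap exceeds the new gap by at most $\epsilon/2$, and $\mathcal E(0,0)\le\epsilon$. Apply Theorem~\ref{thm:gap} with accuracy $\frac12$ and $\kappa=(npR/\epsilon)^{O(1)}$.

(ii) Apply (i) to the function
\[
y^TAx+y_0\Big(\sum_jx_j-1\Big)-x_0\Big(\sum_iy_i-1\Big),
\]
with $x\in[0,1]^p$, $y\in[0,1]^n$ and $x_0,y_0\in[-1,1]$. We minimize over $(x,x_0)$ and maximize over $(y,y_0)$. The coupling has a factorization with inner dimension $d+2$, and the proofs above need only that this dimension is $O(n+p)$. The primal objective is
\[
x_0+\sum_i(A_ix-x_0)_++\Big|\sum_jx_j-1\Big|\ \ge\ \max_iA_ix+\Big|\sum_jx_j-1\Big|\ \ge\ \max_iA_i\hat x .
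\]
Here $\hat x$ is $x$ normalized to sum to one, or any probability vector if $x=0$. Symmetrically, the dual objective is at most $\min_j(A^T\hat y)_j$. So the pair $(\hat x,\hat y)$ has gap at most $\epsilon$ in the game.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:raw}]
The optimality condition is $0\in\partial f(z)+Sz+Ez$, where $E$ is skew-symmetric and $\|E\|_2\le\varsigma$. We use Tseng's splitting \cite{Ts} with step $t=1/(2+2\varsigma)$:
\[
0\in\partial f(\hat z)+S\hat z+Ez+\frac{\hat z-z}t,\qquad z^+=\hat z-tE(\hat z-z).
\]
Then $(z-z^+)/t\in(\partial f+S+E)(\hat z)$, so $\langle z-z^+,\hat z-z^\star\rangle\ge t\|\hat z-z^\star\|^2$. Expanding the inner product gives
\[
\|z^+-z^\star\|^2\le\|z-z^\star\|^2-\tfrac34\|z-\hat z\|^2-2t\|\hat z-z^\star\|^2\le(1-t/2)\|z-z^\star\|^2 .
\]
In particular, $\|z-\hat z\|\le2\|z-z^\star\|$. Finding $\hat z$ is a factorized problem whose condition number is at most $\kappa$. Started at $z$, Theorem~\ref{thm:dist} solves it to error $(t/24)\|z-\hat z\|$ within the stated cost. This error moves $z^+$ by at most $(t/8)\|z-z^\star\|$. Each round therefore multiplies the distance by at most $1-t/8$. A union bound over the rounds finishes the proof.
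\end{proof}

\end{document}
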